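# The Exact Limit of Reputation-Based Dynamic Consensus against Any Number of Byzantine Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much honest agents can learn from their neighbors when the number of Byzantine agents is unrestricted. The agents observe input streams with a known stationary law and track a target, such as the average of the honest inputs. The honest subgraph is only assumed to be connected. The attackers know the entire past and present, and there are no signatures, secrets, or external trust signals. We prove an exact formula for the minimax tracking error of each agent. For finite Markov inputs with positive transition probabilities, it gives a dichotomy: either a layered reputation algorithm reaches exact consensus on the target at all but finitely many instants, or every protocol fails at a positive fraction of them. The first case holds for almost every transition matrix. The expected total number of errors is then logarithmic in the number of Byzantine neighbors, which is optimal. For linear Gaussian inputs, the formula becomes a semidefinite program, whose value is the centralized Kalman error whenever the target is locally observable.

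## I. Introduction

Networked agents often need a common, up-to-date value of a quantity that none of them measures alone. A Byzantine agent can corrupt this value by misreporting its own data or the data that it relays. The usual defense is to bound the number of such agents and outvote them. Reputation offers another approach, in which a neighbor is judged by its record.

Huang, Liu, and Shi [1] pursue this approach for vector consensus. Their algorithm accumulates each neighbor's distance from a local median and turns the result into weights, without using a fault bound. Assuming a local honest majority, a connected honest subgraph, and bounded attacks, they bound the asymptotic disagreement. They obtain exact consensus when the attackers stay away from the honest states. They also describe a feedback loop in which better estimates and better reputations reinforce each other. We ask how far such a loop can go, under any protocol and against any attack.

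Earlier work answers this only in part. Trimming and geometric methods restrict the number of faults and require redundant graphs [2]–[4]. Recent relaxations of validity remove the dependence on dimension but keep the fault bound [5]. Resilient observers and estimators have similar restrictions [6], [7]. Honest connectivity suffices when an external signal statistically separates honest links from malicious ones [8]. Weights based on accumulated local losses tolerate any number of attackers, with the guarantee that cooperation is no worse than learning alone [9]. Without attackers, regression on neighbors' predictions aggregates information when all agents see the same labels [10].

Three questions remain.

1. **Accuracy without an honest majority.** How much of the other honest agents' information survives when almost every neighbor may lie?
2. **Correctness of the agreed value.** When can the agents agree on the honest average itself, including under attacks that imitate honest behavior?
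3. **The reach of behavioral evidence.** Which lies can a record of past behavior expose?

We answer them for dynamic consensus, where the inputs vary over time. The inputs of physically coupled agents carry information about one another's future. An agent can therefore treat a report as a forecast and score it against data that did not exist when the report was sent. Whatever it verifies in this way can then be used to score further reports. Time variation is essential: our formula shows that constant inputs allow no gain from cooperation against unrestricted attackers.

The paper makes three contributions.

1. **The exact limit for every stationary input law.** Theorem 1 gives the minimax error of each agent. The value is the same on all connected honest subgraphs. The lower bound covers all protocols, and the matching upper bound is an existence result.
2. **Exact consensus with finitely many errors.** For finite Markov inputs, Theorem 2 gives a checkable necessary and sufficient condition and an explicit algorithm. For almost every transition matrix, short messages suffice (Proposition 2).
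3. **The optimal filter under unrestricted attacks.** For linear Gaussian inputs, Theorem 3 computes the limit with no observability assumption.

Several ingredients come from elsewhere. The lower bound is a simulation argument in the tradition of [11]. Comparative tests of forecasters show that a surviving impostor must forecast like the true expert [12], which corresponds to the first layer of our algorithm. Verification by correlated data is studied in [13]–[15], and [15] iterates sufficient statistics in a way that resembles our layers. Those works use memoryless sources and data hidden from the attacker, whereas here only the future is hidden. We also use Granger noncausality [16], iterated prediction [17], probabilistic bisimulation [18], exponential weights [19], and the description of Gaussian information structures by error covariances [20].

Section II states the problem, and Section III describes the algorithm. Section IV contains the theorems and proofs. Section V evaluates the limit on examples, and Section VI concludes.

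## II. Preliminaries and Problem Formulation

### A. Notation

The norm $\|\cdot\|$ is Euclidean, $A^\dagger$ is the pseudoinverse of $A$, and $A\succeq0$ means that $A$ is symmetric positive semidefinite. For a process $X=(X_t)_{t\in\mathbb Z}$, we write $X_{\le t}$ for its past and present and $X_{>t}$ for its future. Conditional independence of $X$ and $Y$ given $W$ is written $X\perp Y\mid W$. Logarithms are natural, and all maps are measurable.

### B. Dynamic Consensus in the Presence of Malicious Nodes

The nodes of a finite undirected graph are divided into an honest set $\mathcal H=\{1,\dots,n\}$, with $n\ge2$, and a Byzantine set $\mathcal B$. Honest nodes have degree at most a known number $\Delta\ge2$. This number only fixes a message format, since all but one of a node's neighbors may be Byzantine.

The environment is a stationary process $S=(S_t)_{t\in\mathbb Z}$ in $\mathbb R^p$. At each instant $t\ge1$, honest node $i$ observes its input $a_i^{(t)}=h_i(S_t)\in\mathbb R^d$. The stacked honest input and the target are
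$$
Z_t=(a_1^{(t)},\dots,a_n^{(t)}),\qquad \theta_t=\varphi(S_t),\qquad \mathbb E\|\theta_0\|^2<\infty .
$$
The main example of a target is the honest average $\frac1n\sum_i a_i^{(t)}$.

The indices $1,\dots,n$ are roles in the input model and cannot be authenticated. A node knows the model and its own role, and it can tell its links apart. It does not know which devices fill the other roles.

At each instant, the nodes communicate for finitely many synchronous rounds, after which node $i$ outputs $x_i^{(t)}$. Our protocols use $n-1$ rounds per instant. Our lower bounds allow any finite number of rounds, randomization, and unlimited memory and message size. The error of node $i$ is
$$
\mathrm{Err}_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|x_i^{(t)}-\theta_t\|^2 .
$$
*Resilient consensus* means that $\mathrm{Err}_i=0$ for all $i\in\mathcal H$. For the honest average, this says that both the disagreement and the drift from the average vanish in time-averaged mean square.

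### C. Attacker Model

Byzantine nodes may collude, send different values on different links, and read all messages. They know $S_{\le t}$ at instant $t$, including components that no honest node measures. We make two assumptions throughout.

**Assumption 1.** The honest nodes induce a connected subgraph.

**Assumption 2 (No foresight).** The messages sent at instant $t$ are functions of $S_{\le t}$ and of a random seed independent of $S$.

The seed includes any coins of the honest nodes. The following object describes what the attackers cannot hide.

**Definition 1.** A *screen* for node $i$ is a process $U$, with values in a standard Borel space and jointly stationary with $S$, such that for every $t$:

- **(S1)** $a_i^{(t)}$ is a function of $U_t$;
- **(S2)** $U_{\le t}\perp S_{>t}\mid S_{\le t}$;
- **(S3)** $Z_{\le t}\perp U_{>t}\mid U_{\le t}$.

Define
$$
v(U)=\mathbb E\big\|\theta_0-\mathbb E[\theta_0\mid U_{\le0}]\big\|^2,\qquad V_i=\sup_{U\text{ a screen for }i}v(U). \tag{1}
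$$

By (S2), a screen can be generated without foresight. By (S3), the honest inputs do not help to predict it. The process $Z$ is a screen, and every screen contains the node's own input. Hence $V_i$ lies between the centralized error and the error of node $i$ working alone.

## III. Proposed Algorithm

The algorithm first collects competing versions of $Z_t$ and then assigns reputations to them.

**Collecting reports.** Each node numbers its links from $\{1,\dots,\Delta\}$. At each instant, node $j$ builds a table $b_j(\sigma)$ indexed by words $\sigma$ of link numbers. For the empty word, it sets $b_j(\emptyset)=a_j^{(t)}$. In round $k=1,\dots,n-1$, it sends its entries for words of length $k-1$. It stores the value received for $\sigma$ on link $l$ as $b_j(l\sigma)$. Missing or malformed values are replaced by zero.

A *plan* at node $i$ is a tree on $\{1,\dots,n\}$, rooted at $i$, with a link number on each edge. The number $M$ of plans is at most $(n\Delta)^{n-1}$. If $\sigma_j$ is the word on the path from $i$ to $j$ in plan $m$, the *report* of that plan is
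$$
Y_t^m=(b_i(\sigma_1),\dots,b_i(\sigma_n)).
$$
Write $Y_t=(Y_t^1,\dots,Y_t^M)$. A spanning tree of the honest subgraph, with its actual link numbers, is a plan $J$ whose values pass only through honest nodes. Therefore,
$$
Y_t^J=Z_t,\quad\text{and the $i$th block of every $Y_t^m$ is }a_i^{(t)},\quad\text{for all }t. \tag{2}
$$
Node $i$ does not know $J$. This collection step applies to every input model.

**Assigning reputations.** Suppose now that $S$ is a Markov chain on a finite set $\mathcal S$ with transition matrix $K$, and that $Z_t$ determines $S_t$. We call this the *finite Markov model*. For a fixed node $i$, define labels of the states by
$$
\pi_0(s)=h_i(s),\qquad \pi_{r+1}(s)=(\pi_r(s),q_r(s)),
$$
where the *forecast* $q_r(s)$ is the probability vector of $\pi_r(S_{t+1})$ given $S_t=s$.

Let $R<|\mathcal S|$ be the first index at which $\pi_R$ and $\pi_{R+1}$ induce the same partition of $\mathcal S$. We call its cells the *classes* of node $i$. They are the bisimulation classes of [18]. Algorithm 1 estimates each label in turn and uses it to score the forecasts that determine the next one. Here $\mathbf e_c$ is the probability vector concentrated on the label $c$.

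> **Algorithm 1: Layered reputation at node $i$**
>
> Initialize $L_{r,m}=0$ for all $r<R$ and all plans $m$. At each instant $t=1,2,\dots$:
>
> 1. Collect the reports. Decode each $Y_t^m$ to a state $s_m^{(t)}$, using a default state if none matches.
> 2. Set $c_0^{(t)}=a_i^{(t)}$.
> 3. For $r=0,\dots,R-1$:
>    - If $t>1$, add $\|q_r(s_m^{(t-1)})-\mathbf e_{c_r^{(t)}}\|^2$ to each $L_{r,m}$.
>    - Set $p_{r,m}^{(t)}\propto\exp(-L_{r,m}/16)$, normalized over $m$.
>    - Among the forecasts $q_r(s_m^{(t)})$, let $\hat q$ have the largest total weight.
>    - Set $c_{r+1}^{(t)}=(c_r^{(t)},\hat q)$. If this is not a value of $\pi_{r+1}$, use a default value.
> 4. Output $x_i^{(t)}=\varphi(s)$ for a state $s$ with $\pi_R(s)=c_R^{(t)}$.

A variant with short messages will use the following standard bound for exp-concave losses.

**Proposition 1** ([19, Sec. 3.3]). *Let predictions $y_1^{(t)},\dots,y_k^{(t)}$ and outcomes $\rho^{(t)}$ lie in a Euclidean ball of diameter $B$. Let $y^{(t)}$ be the average of the predictions with weights proportional to $\exp\big(-\sum_{s<t}\|y_l^{(s)}-\rho^{(s)}\|^2/(2B^2)\big)$. Then, for all $l$ and $T$,*
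$$
\sum_{t\le T}\|y^{(t)}-\rho^{(t)}\|^2\le\sum_{t\le T}\|y_l^{(t)}-\rho^{(t)}\|^2+2B^2\log k .
$$

## IV. Analysis

We first show that $V_i$ is the minimax error. Every screen gives an attack, in which the attackers present several worlds that share the screen. Conversely, under any stationary attack the reputations settle, and the reports themselves then form a screen. We then compute $V_i$ for finite Markov and linear Gaussian inputs.

Fix a connected honest subgraph and a node $i$. Let $\mathcal G^{[k]}$ consist of $k$ copies of this subgraph that share only node $i$. One copy is honest, and all other nodes are Byzantine.

**Lemma 1.** *For every screen $U$ and every protocol, there are a choice of the honest copy in $\mathcal G^{[k]}$ and an attack such that $\mathrm{Err}_i\ge(1-1/k)\,v(U)$.*

*Proof.* Given $U$, draw $S^1,\dots,S^k$ independently from the conditional law of $S$ given $U$. Let $Z^m$ and $\theta^m$ be the corresponding inputs and targets. By (S1), the input of node $i$ is the same for all $m$. Put $X_t=(U_t,Z_t^1,\dots,Z_t^k)$.

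Fix $m$. Given $(S^m,U)$, the histories $Z^l_{\le t}$ with $l\ne m$ are independent. By (S3), their laws depend only on $U_{\le t}$. By (S2), the law of $U_{\le t}$ given $S^m$ depends only on $S^m_{\le t}$. Hence
$$
X_{\le t}\perp S^m_{>t}\mid S^m_{\le t}.
$$
An attacker who observes $S=S^m$ can therefore generate $X$ without foresight. It draws $X_{\le0}$ given $S_{\le0}$, and then each $X_t$ given $(X_{<t},S_{\le t})$.

Let every copy $l$ run the protocol faithfully on the inputs $Z^l$. For each $m$, this is an admissible execution in which copy $m$ is honest. The output $x=x_i^{(t)}$ is the same in all $k$ cases, and it is a function of $X_{\le t}$ and independent coins. We may assume $\mathbb E\|x\|^2<\infty$.

Define
$$
\hat\theta=\mathbb E[\theta_t^1\mid U_{\le t}],\qquad \bar\theta=\mathbb E[\theta_t^1\mid U],\qquad \theta^{\rm av}=\frac1k\sum_m\theta_t^m .
$$
The construction and (S3) give $X_{\le t}\perp U\mid U_{\le t}$. Thus $\mathbb E\langle x-\hat\theta,\bar\theta-\hat\theta\rangle=0$, and
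$$
\begin{aligned}
\frac1k\sum_m\mathbb E\|x-\theta_t^m\|^2
&=v(U)+\mathbb E\|x-\hat\theta\|^2-2\,\mathbb E\langle x-\hat\theta,\theta^{\rm av}-\bar\theta\rangle\\
&\ge v(U)-\mathbb E\|\theta^{\rm av}-\bar\theta\|^2\\
&=v(U)-\tfrac1k\mathbb E\|\theta_t^1-\bar\theta\|^2\ \ge\ (1-\tfrac1k)\,v(U).
\end{aligned}
$$
This holds at every $t$, so the claim holds for at least one $m$. ∎

**Lemma 2.** *Let $Y$ be a two-sided process and $J\in\{1,\dots,M\}$ a random index. Suppose that the law of $(S,Y,J)$ is invariant under time shifts of $(S,Y)$, that (2) holds, and that $Y$ satisfies (S2). Then $Y$ is a screen.*

*Proof.* Condition (S1) follows from (2). For each $m$, consider the ideal reputation
$$
p_t=\mathbb P(J=m\mid Y_{\le t}).
$$
It is a bounded martingale and also a stationary process. Hence
$$
\mathbb E(p_{t+1}-p_t)^2=\mathbb Ep_{t+1}^2-\mathbb Ep_t^2=0 .
$$
By martingale convergence, $p_t=\mathbb P(J=m\mid Y)$ almost surely. This says that $J\perp Y_{>t}\mid Y_{\le t}$. Since $Z_{\le t}$ is a function of $(J,Y_{\le t})$, condition (S3) follows. ∎

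Lemma 2 bounds the error against a known stationary attack. The next lemma gives one estimator for all attacks, stationary or not.

**Lemma 3.** *For every $\varepsilon>0$, there are a constant $c\ge0$ and a deterministic output rule using a finite window of reports such that, for every network, attack, and finite interval $I$ of instants,*
$$
\sum_{t\in I}\mathbb E\|x_i^{(t)}-\theta_t\|^2\le(V_i+\varepsilon)|I|+c .
$$

*Proof.* Append $Z_t$ to $S_t$ as extra coordinates, and let all coordinates range over $[-\infty,\infty]$. The space of two-sided triples $(S,Y,J)$ is then compact and metrizable. Let $\mathcal M$ be the set of laws on this space under which $S$ has its given law, (2) holds, and
$$
\mathbb E\Big[f(S_{\le0},Y_{\le0})\big(g(S)-\mathbb E[g(S)\mid S_{\le0}]\big)\Big]=0 \tag{3}
$$
for all continuous $f$ and $g$. Condition (3) is equivalent to (S2) for $Y$ at time $0$.

On laws with the given $S$-marginal, the map $\mu\mapsto\mathbb E_\mu[f\,u(S)]$ is weakly continuous for every continuous $f$ and integrable $u$. Indeed, $u$ can be approximated in $L^1$ by continuous functions, with an error that does not depend on $\mu$. Moreover, (2) defines a closed set. Thus $\mathcal M$ is convex and weakly compact, and so is its shift-invariant subset $\mathcal M_0$. The latter is nonempty, since all reports may equal $Z$.

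Let $\Psi$ be the vector space of continuous estimators that depend on finitely many $Y_t$ with $t\le0$. The risk
$$
\mathcal R(\psi,\mu)=\mathbb E_\mu\|\psi-\theta_0\|^2
$$
is convex in $\psi$, and it is affine and continuous in $\mu\in\mathcal M$. The minimax theorem [21] permits exchanging infimum and maximum for a function that is convex on one convex set and concave and upper semicontinuous on another, compact, convex set. Since $\Psi$ is dense among square-integrable functions of $Y_{\le0}$, Lemma 2 gives
$$
\inf_{\psi\in\Psi}\max_{\mu\in\mathcal M_0}\mathcal R(\psi,\mu)
=\max_{\mu\in\mathcal M_0}\mathbb E_\mu\big\|\theta_0-\mathbb E_\mu[\theta_0\mid Y_{\le0}]\big\|^2\le V_i .
$$
Choose $\psi$ with risk at most $V_i+\varepsilon/2$ on $\mathcal M_0$, and apply it to the latest reports at each instant. For the analysis, set $Y_t^m=Z_t$ for $t\le0$. The node actually outputs zero until its window is full, which changes only the constant $c$.

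Suppose that there were networks, attacks, and intervals $I_k$ with $|I_k|\to\infty$ and average risk above $V_i+\varepsilon$. Let $\mu_k$ be the average over $t\in I_k$ of the law of $(S_{t+\cdot},Y_{t+\cdot},J)$. By Assumption 2 and stationarity of $S$, we have $\mu_k\in\mathcal M$. Also, $\mu_k$ differs from its shift by at most $2/|I_k|$ in total variation. A subsequence therefore converges to a law in $\mathcal M_0$ with risk at least $V_i+\varepsilon$, which is a contradiction.

The claim thus holds on all sufficiently long intervals. Since $\psi$ is bounded, shorter intervals are covered by increasing $c$. ∎

**Theorem 1.** *For every stationary input model, the following statements hold.*

*(a) For every $\Delta$, one deterministic protocol achieves $\mathrm{Err}_i\le V_i$ at every honest node, on every network and under every attack satisfying Assumptions 1 and 2.*

*(b) For every connected honest subgraph and every protocol, the worst-case error of node $i$ on $\mathcal G^{[k]}$ is at least $(1-1/k)V_i$.*

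*Consequently, the minimax error of node $i$ tends to $V_i$ as $\Delta\to\infty$. Resilient consensus against any number of Byzantine nodes is achievable if and only if $V_i=0$ for every honest $i$.*

*Proof.* Part (b) follows from Lemma 1. For (a), let $c_k$ be the constant of Lemma 3 with $\varepsilon=1/k$. Node $i$ uses the corresponding rule during a $k$th phase of length at least $k(1+c_1+\dots+c_{k+1})$. If $T$ lies in phase $k+1$, the constants incurred up to $T$ sum to at most $T/k$. The time average of the tolerances also tends to zero, so $\mathrm{Err}_i\le V_i$. Outputs do not affect the collection step, so all nodes can do this simultaneously. ∎

**Remark 1.** The topology of the honest subgraph does not appear in (1). Once this subgraph is connected, extra honest links cannot improve the limit. Knowledge of the graph and unique device identifiers do not help either, because these are the same in all $k$ executions of Lemma 1.

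We next turn to the finite Markov model. Let $\gamma>0$ be the smallest distance between two distinct forecasts in the same layer $r<R$, with $\gamma=1$ if $R=0$.

**Lemma 4.** *Let $W_r$ be the expected number of instants $t\ge1$ with $c_r^{(t)}\ne\pi_r(S_t)$ in Algorithm 1. Under every attack,*
$$
W_r\le2\,(1+64/\gamma^2)^r\log M,\qquad r=0,\dots,R .
$$

*Proof.* Clearly $W_0=0$. Fix $r<R$ and put $\eta=1/16$. Using the losses after the update at instant $t$, define
$$
\Phi_t=\log\sum_m\exp\big(-\eta(L_{r,m}-L_{r,J})\big).
$$
Then $\Phi_1=\log M$ and $\Phi_t\ge0$. At instant $t$, abbreviate
$$
q=q_r(S_t),\quad u_m=q_r(s_m^{(t)})-q,\quad p_m=p_{r,m}^{(t)},\quad
\mathbf e=\mathbf e_{\pi_r(S_{t+1})},\quad \hat{\mathbf e}=\mathbf e_{c_r^{(t+1)}} .
$$
Plan $J$ forecasts $q$. The next loss of plan $m$ therefore exceeds that of $J$ by
$$
\delta_m=\|u_m\|^2-2\langle u_m,\hat{\mathbf e}-q\rangle
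=\langle u_m,\ q_r(s_m^{(t)})+q-2\hat{\mathbf e}\rangle .
$$
The simplex has diameter at most $\sqrt2$, so $|\delta_m|\le2$ and $\delta_m^2\le8\|u_m\|^2$. From $e^{-z}\le1-z+z^2$ for $|z|\le1$ and $\log z\le z-1$, we obtain
$$
\Phi_{t+1}-\Phi_t=\log\sum_mp_me^{-\eta\delta_m}
\le\eta\sum_mp_m\Big(-\tfrac12\|u_m\|^2+2\langle u_m,\hat{\mathbf e}-q\rangle\Big).
$$
By Assumption 2, $p_m$ and $u_m$ are functions of $S_{\le t}$ and the seed. Given these, $\mathbf e$ has mean $q$. Furthermore,
$$
2\langle u_m,\hat{\mathbf e}-\mathbf e\rangle\le\tfrac14\|u_m\|^2+8\,\mathbb I\{\hat{\mathbf e}\ne\mathbf e\}.
$$
Taking expectations and summing over time yields
$$
\mathbb E\sum_{t\ge1}\sum_mp_m\|u_m\|^2\le64\log M+32W_r . \tag{4}
$$
If the vote selects a wrong forecast, then wrong forecasts carry at least half of the weight. In that case $\sum_mp_m\|u_m\|^2\ge\gamma^2/2$. If both the vote and $c_r^{(t)}$ are correct, so is $c_{r+1}^{(t)}$. Hence
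$$
W_{r+1}\le W_r+(128\log M+64W_r)/\gamma^2 .
$$
Equivalently, $W_{r+1}+2\log M\le(1+64/\gamma^2)(W_r+2\log M)$, and induction completes the proof. ∎

**Remark 2.** Inequality (4) is an identification guarantee. Over the infinite horizon, the expected total reputation placed on false forecasts is finite, even if the attackers lie only intermittently.

**Theorem 2.** *In the finite Markov model, let $U_t^\star=\pi_R(S_t)$ be the class process of node $i$. Then $V_i=v(U^\star)$. Moreover:*

*(a) If $\varphi$ is constant on each class, the expected number of instants at which Algorithm 1 has $x_i^{(t)}\ne\theta_t$ is at most*
$$
2\,(1+64/\gamma^2)^R\,(n-1)\log(n\Delta).
$$

*Suppose in addition that all entries of $K$ are at least $\kappa>0$.*

*(b) If $\varphi$ is not constant on some class, every protocol can be forced to err with positive expected frequency on $\mathcal G^{[2]}$.*

*(c) If $\varphi$ is not a function of $h_i$, every protocol can be forced to make at least $\kappa^2\ell$ errors in expectation on $\mathcal G^{[2^\ell]}$.*

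*Thus, for positive $K$, the honest nodes can almost surely all output $\theta_t$ at all but finitely many instants, against any number of attackers, if and only if $\varphi$ is constant on the classes of every honest node.*

*Proof.* By the choice of $R$, the law of $U^\star_{t+1}$ given $S_{\le t}$ depends only on $U_t^\star$. By iteration, the same is true of the law of $U^\star_{>t}$. This gives (S3). Conditions (S1) and (S2) are immediate, so $U^\star$ is a screen.

Let $U$ be any screen. We claim that $\pi_r(S_t)$ is almost surely a function of $U_{\le t}$ for all $r$ and $t$. For $r=0$, this is (S1). If it holds for $r$, then
$$
q_r(S_t)=\mathbb P\big(\pi_r(S_{t+1})\in\cdot\mid S_{\le t},U_{\le t}\big)
=\mathbb P\big(\pi_r(S_{t+1})\in\cdot\mid U_{\le t}\big).
$$
The first equality uses (S2). The second uses (S3), the induction hypothesis, and the fact that $Z_{\le t}$ determines $S_{\le t}$. The claim follows, so $v(U)\le v(U^\star)$ and $V_i=v(U^\star)$.

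Part (a) follows from Lemma 4.

For (b), given $U^\star_{\le0}$, each state in the current class has conditional probability at least $\kappa$. Hence $V_i>0$. Rounding an output to the finite range of $\varphi$ creates no new errors. After rounding, each squared error is at most the squared diameter $b^2$ of this range. Lemma 1 then forces an expected error frequency of at least $V_i/(2b^2)$ in the limit superior.

For (c), index the copies by $\{0,1\}^\ell$, and choose the honest index $H$ uniformly at random. At instant $t\le\ell$, the attacker draws $S_t'$ independently from the law of $S_t$ given $(S_{t-1},a_i^{(t)})$. All copies run the protocol, with the following inputs:

- Copies agreeing with $H$ in the first $t$ bits use the inputs of $S_t$.
- Copies first differing from $H$ in bit $t$ use the inputs of $S_t'$.
- All other copies use fixed inputs at their nodes other than $i$.

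Condition on the earlier states and draws, the first $t-1$ bits of $H$, the input $a_i^{(t)}$, and the protocol's coins. The two states assigned to the values $0$ and $1$ of bit $t$ are independent and identically distributed, whichever value is the honest one. Bit $t$ of $H$ therefore remains uniform given these states and everything node $i$ has seen.

The two states have different targets with probability at least $2\kappa^2$. Node $i$ thus errs at instant $t$ with probability at least $\kappa^2$. Sum over $t\le\ell$ and choose the worst $H$. ∎

The tables in Section III can be exponentially large in $n$. For almost every input law, they can be replaced by weighted averages over neighbors.

**Proposition 2.** *Consider the finite Markov model, and suppose that no $h_i$ is constant. For Lebesgue-almost every $K$ and every target $\varphi$, there is a protocol that sends $nd$ real numbers per link and round and has the following property. Under every attack, the expected number of instants at which some honest output differs from $\theta_t$ is at most $c\log\Delta$, where $c$ depends only on the input model.*

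*Proof.* Let $N=|\mathcal S|$, and let $g\in\mathbb R^N$ be the indicator of one value of $h_i$. The determinant of
$$
[\,\mathbf 1,\ Kg,\ \dots,\ K^{N-1}g\,]
$$
is a polynomial on the affine space $\{K:K\mathbf 1=\mathbf 1\}$. To see that it is nonzero, extend $\mathbf 1,g$ to a basis, and let $K$ fix $\mathbf 1$ and cyclically permute the other basis vectors. Stochastic matrices have nonempty interior in this affine space. Hence, for almost every stochastic $K$, these columns span $\mathbb R^N$ for every $i$.

For each source $j$, there are then vectors $\beta_0,\dots,\beta_{N-1}$ such that
$$
\rho_{ij}^{(t)}=\beta_0+\sum_{k=1}^{N-1}\beta_k\,g(S_{t+k})
\quad\text{satisfies}\quad
\mathbb E[\rho_{ij}^{(t)}\mid S_{\le t}]=a_j^{(t)}. \tag{5}
$$
Node $i$ can compute $\rho_{ij}^{(t)}$ from its own inputs at instant $t+N-1$. Fix a ball of diameter $B$ containing all inputs and all these vectors. Received values are projected onto this ball.

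At each instant, node $i$ forms estimates $z_{ij}^0,\dots,z_{ij}^{n-1}$ of $a_j^{(t)}$. Node $j$ always uses its own input. Every other node starts at the center of the ball. In round $k$, it averages its neighbors' values $z_{lj}^{k-1}$ by Proposition 1, with outcomes $\rho_{ij}^{(t)}$. It keeps separate weights for each $j$, each $k$, and each residue of $t$ modulo $N-1$. Every outcome is then available before it is needed.

By (5) and Assumption 2, any bounded value $z$ formed at instant $t$ satisfies
$$
\mathbb E\|z-\rho_{ij}^{(t)}\|^2=\mathbb E\|z-a_j^{(t)}\|^2+\mathbb E\|a_j^{(t)}-\rho_{ij}^{(t)}\|^2 .
$$
Let $\mathcal E_{ij}^k$ be the expected squared error of $z_{ij}^k$, summed over all instants. For every honest neighbor $l$, Proposition 1 gives
$$
\mathcal E_{ij}^k\le\mathcal E_{lj}^{k-1}+2B^2(N-1)\log\Delta .
$$
Following an honest path to $j$ yields $\mathcal E_{ij}^{n-1}\le2B^2(N-1)(n-1)\log\Delta$.

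Each node rounds $z_{ij}^{n-1}$ to the nearest value of $h_j$, decodes the state, and outputs its target. If $\delta$ is the smallest gap between values of $h_j$, a wrong rounding costs squared error at least $\delta^2/4$. Summing over $i$ and $j$ proves the claim. ∎

Finally, consider the *linear Gaussian model*
$$
S_t=AS_{t-1}+w_t,\qquad a_i^{(t)}=C_iS_t,\qquad Z_t=CS_t,\qquad \theta_t=FS_t .
$$
Here $A$ is Schur stable and the $w_t$ are independent $\mathcal N(0,Q)$ vectors. The honest inputs need not determine the state. White measurement noise is included as a component of $S_t$. Define
$$
O=\begin{bmatrix}C_i\\ C_iA\\ \vdots\\ C_iA^{p-1}\end{bmatrix},\qquad
\Lambda=\sum_{k\ge0}(A^k)^\top F^\top FA^k .
$$
By the Cayley–Hamilton theorem, $OA=A_oO$ for some matrix $A_o$.

**Theorem 3.** *In the linear Gaussian model,*
$$
V_i=\sup_P\ \operatorname{tr}\Big(\Lambda\big[Q-DO^\top(ODO^\top)^\dagger OD\big]\Big), \tag{6}
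$$
*where $P$ ranges over the matrices satisfying*
$$
P\succeq0,\qquad CP=0,\qquad D:=APA^\top+Q-P\succeq0. \tag{7}
$$
*Equivalently, $V_i$ is the value of the semidefinite program that maximizes $\operatorname{tr}(\Lambda(Q-X))$ over $(P,X)$, subject to (7) and*
$$
\begin{bmatrix}X&DO^\top\\ OD&ODO^\top\end{bmatrix}\succeq0 .
$$

*Proof.* The two forms are equivalent by a Schur complement. We prove the two inequalities in (6).

*Every screen gives a feasible matrix.* Given a screen $U$, define
$$
\hat S_t=\mathbb E[S_t\mid Z_{\le t},U_{\le t}],\qquad P=\operatorname{Cov}(S_t-\hat S_t),\qquad \nu_t=\hat S_t-A\hat S_{t-1}.
$$
Then $P\succeq0$ and $CP=0$. By (S2), the noise $w_{>t}$ is independent of $(S_{\le t},U_{\le t})$. Hence
$$
\mathbb E[S_{t+k}\mid Z_{\le t},U_{\le t}]=A^k\hat S_t,\qquad k\ge0, \tag{8}
$$
and the $\nu_t$ are martingale differences. Both sides of
$$
A(S_{t-1}-\hat S_{t-1})+w_t=\nu_t+(S_t-\hat S_t)
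$$
are sums of two uncorrelated vectors. Thus $\operatorname{Cov}(\nu_t)=D$, and (7) holds.

By (8), $O\hat S_t$ is the conditional mean of $(a_i^{(t)},\dots,a_i^{(t+p-1)})$ given $(Z_{\le t},U_{\le t})$. By (S1) and (S3), it is a function of $U_{\le t}$. So is
$$
O\nu_t=O\hat S_t-A_oO\hat S_{t-1}.
$$
The vectors $O\nu_{-k}$, $k\ge0$, are mutually uncorrelated. Each has covariance $ODO^\top$, and
$$
\mathbb E[\theta_0(O\nu_{-k})^\top]=FA^kDO^\top .
$$
Since $\mathbb E\|\theta_0\|^2=\operatorname{tr}(\Lambda Q)$, linear regression of $\theta_0$ on these vectors has mean squared error equal to the objective in (6). The conditional mean given $U_{\le0}$ does at least as well. Hence $v(U)$ is at most this objective.

*Every feasible matrix gives a screen.* Let $P$ satisfy (7). Take independent vectors $\nu\sim\mathcal N(0,D)$ and $e\sim\mathcal N(0,P)$. Their sum has covariance $APA^\top+Q$.

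Define a Gaussian Markov chain as follows. Given $e_{t-1}$, draw a fresh $w_t\sim\mathcal N(0,Q)$. Then draw $(\nu_t,e_t)$ from the conditional law of $(\nu,e)$ given
$$
\nu+e=Ae_{t-1}+w_t .
$$
If $e_{t-1}\sim\mathcal N(0,P)$, then $(\nu_t,e_t)$ has the law of $(\nu,e)$. The chain therefore has a two-sided stationary version. By induction from any starting time $t_0$, the vectors $\nu_{t_0+1},\dots,\nu_t,e_t$ are independent.

Set
$$
\hat S_t=\sum_{k\ge0}A^k\nu_{t-k},\qquad S_t=\hat S_t+e_t,\qquad U_t=O\hat S_t .
$$
Then $S$ is stationary and $S_t=AS_{t-1}+w_t$, so $S$ has the required law. Since $CP=0$, we have $Z_t=C\hat S_t$, which gives (S1). Future noise is independent of the past of the chain, which gives (S2). Finally, $U_t=A_oU_{t-1}+O\nu_t$, and $\nu_{>t}$ is independent of $\hat S_{\le t}$. This gives (S3).

The histories $U_{\le0}$ and $(O\nu_t)_{t\le0}$ determine each other. All variables are jointly Gaussian, so the linear regression above is the conditional mean. Thus $v(U)$ equals the objective in (6). ∎

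**Corollary 1.** *Consider the linear Gaussian model.*

*(a) If $\ker O\subseteq\ker F$, then $V_i$ equals the steady-state error of the centralized Kalman filter that receives all honest inputs without attack.*

*(b) If $Q$ is positive definite and $\theta_t$ is the honest average, resilient consensus against any number of attackers is achievable if and only if $\ker O\subseteq\ker F$ at every honest node.*

*Proof.* For (a), $F\hat S_0$ is a function of $O\hat S_0$ and hence of $U_{\le0}$, for every screen $U$. Since $\hat S_0$ conditions on at least $Z_{\le0}$, we get $v(U)\le v(Z)$. The process $Z$ is itself a screen, so $V_i=v(Z)$, which is the Kalman error.

For (b), sufficiency follows from (a), since $v(Z)=0$. For necessity, take $P=0$ in (6). The matrix $Q-QO^\top(OQO^\top)^\dagger OQ$ is positive semidefinite with range $\ker O$. Since $\Lambda\succeq F^\top F$, the objective is positive unless $F$ vanishes on $\ker O$. Theorem 1 completes the proof. ∎

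**Remark 3.** In (6), $P$ is the uncertainty left after the attackers add true information of their choice. They may profit from doing so, because accurate forecasts of a node's input earn reputation for reports that are false in other directions.

## V. Performance Evaluation

This section evaluates the limit analytically in four settings.

### A. Constant or Memoryless Inputs

If $S_t$ is constant in time, or independent across time, the node's own input is a screen. Therefore,
$$
V_i=\mathbb E\big\|\theta_0-\mathbb E[\theta_0\mid a_i^{(0)}]\big\|^2 ,
$$
and no protocol improves on working alone in the worst case.

A local honest majority does not remove this obstruction. Suppose that a set $I$ of honest nodes is attached to the others by one edge, whose endpoint in $I$ has at least two honest neighbors. Duplicating the nodes outside $I$ adds only one Byzantine link, so both graph assumptions of [1] hold. The proof of Lemma 1 applies with $k=2$ and the inputs of $I$ as the screen. Each node of $I$ then has worst-case error at least half that of the best estimate from the inputs of $I$ alone.

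### B. Weakly Coupled Agents

Let $\theta_t$ be the honest average, and let
$$
a_i^{(t+1)}=\alpha a_i^{(t)}+\varepsilon\theta_t+w_i^{(t+1)} .
$$
The noises are independent standard Gaussian vectors, and $|\alpha|,|\alpha+\varepsilon|<1$. Here $C=I$ forces $P=0$, and $C_iA=\alpha C_i+\varepsilon F$. Theorem 3 gives
$$
V_i=\begin{cases}\dfrac{d(n-1)}{n^2(1-\alpha^2)},&\varepsilon=0,\\[2mm] 0,&\varepsilon\ne0.\end{cases}
$$
Any nonzero coupling thus permits resilient consensus on the honest average, in every dimension and on every connected honest subgraph.

### C. Noisy Sensors

Consider a stable plant with an invertible state matrix, measured in white noise. If the plant is observable from the sensor of node $i$, Corollary 1 gives that node the centralized Kalman accuracy for the whole plant state. This holds however noisy its own sensor is.

Without local observability, the benefit depends on the target. Let $s$ and $u$ be independent stable scalar modes with nonzero poles. Let $a_1=s+\xi$ and $a_2=s+u$, where $\xi$ is independent white noise. For the target $s$, node 1 attains the centralized error. For the target $u$, the process $(s,\xi)$ is a screen independent of $u$, so $V_1=\operatorname{Var}(u)$. The same honest reading is fully usable for one mode and unusable for the other.

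### D. The Benefit of Several Layers

Let three honest nodes have inputs $a\in\{-1,1\}$, $b\in\{-1,0,1\}$, and $c\in\{0,1\}$. Given the current state, the next inputs are independent and distributed as follows:

- $a'$ has mean $b/2$;
- $b'$ is symmetric, with $\mathbb P(b'=0)=(1+c)/3$;
- $c'$ is uniform.

Given the entire $c$ stream, the $b$ values are independent and symmetric. The $a$ stream is therefore a sequence of fair coin flips that is independent of the entire $c$ stream.

Nevertheless, at the first node $\pi_1$ determines $(a,b)$ and $\pi_2$ determines $(a,b,c)$. By Theorem 2, this node recovers $c$ at all but finitely many instants, against any number of attackers. It verifies $b$ against its own input and then verifies $c$ against $b$. This is a rigorous instance of the feedback between estimation and reputation described in [1].

## VI. Conclusion

We determined the minimax accuracy of dynamic consensus when the honest subgraph is connected and the attackers are limited only by their ignorance of the future. The limit is the largest error left by a screen. For finite Markov inputs, it is governed by bisimulation classes, which a layered reputation algorithm recovers with finitely many errors. For linear Gaussian inputs, it is the value of a semidefinite program.

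The results assume a known stationary input law and $n-1$ communication rounds per instant. The general protocol of Theorem 1 is not explicit, and the constants in Theorem 2 and Proposition 2 can be large for weak coupling or large state spaces. Efficient filters attaining (6), uncertain input laws, and a single round per instant remain open.
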